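# Minimax Limits for the Indifference Population and the Extensive Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how small a population whose sample selection is indifferent to treatment can be and still be detected. We use the conditional monotonicity model of Heiler, Kaufmann, and Veliyev (2024). The null hypothesis is a margin condition with exponent $\alpha$ and a sufficiently large constant. Suppose that selection probabilities have known Hölder smoothness $\gamma$ in $k$ covariates, that the covariate density is bounded above and below, and that strong overlap holds. We find the exact order of the detection boundary for every $(\alpha,\gamma,k)$. If $\alpha\gamma>k$, every positive share is detected with uniformly exponentially small error. If $\alpha\gamma=k$, the boundary is $n^{-\alpha/(2+\alpha)}$. If $\alpha\gamma<k$, it is $(\log n/n)^{\alpha\gamma/(2\gamma+k)}$ divided by $\log^{\alpha}n$ or $\log^{2\alpha}n$, according to whether or not the null lets the selection effect change sign. For equally smooth outcome distributions with compact support and densities bounded above and below, we also obtain the exact minimax rate for the extensive margin bounds as that margin shrinks to zero.

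**Keywords:** Lee bounds; Margin condition; Minimax testing; Principal strata; Sample selection

**JEL classification:** C12, C14, C21

## 1 Introduction

This paper studies what a selected sample can reveal about two populations that may be small. The first consists of units whose covariates make their selection indifferent to treatment, for example job training applicants whose employment does not respond to an offer. The second is the extensive margin, the units whose selection status is changed by treatment.

Heiler, Kaufmann, and Veliyev (2024), henceforth HKV, show that sharp treatment effect bounds are pathwise differentiable exactly when the indifference population has probability zero. They propose a test of this hypothesis and recommend smooth outer bounds after a rejection. They prove that the test is consistent against a fixed alternative. This leaves open how large an indifference population can go unnoticed, and whether another test would find it.

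We give two answers. First, suppose that the only information on the first stage is its $L^1$ error $\lambda_n$, with $1/n\ll\lambda_n^{1/2}\ll1$. Under the HKV null, the smallest detectable share is then of order $\lambda_n^{1/2}$, and their statistic attains it.

Our main result is the second answer. When selection probabilities have known Hölder smoothness in continuous covariates, much smaller shares can be detected. We give matching upper and lower bounds, including logarithms, for all smoothness levels, dimensions, and margin exponents, provided the margin constant is large enough.

Two thresholds emerge. Above the first, the size of the indifference population no longer matters: a smooth function that vanishes on a set of positive measure must be small on a neighborhood of fixed size. Below it, a second threshold decides whether the selection effect can change sign under the null. This in turn fixes the power of the logarithm.

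We then turn to the extensive margin bounds of HKV. These are ratios whose denominator is the size of the margin, which is often below five percent in their application. For bounded outcomes with smooth conditional distributions and densities bounded above and below, we find the minimax rate as a function of that size. The bounds remain uniformly estimable however small the margin is, but the exponent of the rate is multiplied by $\gamma/(\gamma+k)$.

Section 2 reviews related work and Section 3 sets out the model. Sections 4 and 5 give the results on testing and on the extensive margin. Section 6 compares them to HKV, and Section 7 concludes. Proofs are in the Appendix.

## 2 Literature

Trimming bounds under monotone selection are due to Zhang and Rubin (2003) and Lee (2009). Semenova (2025) lets the direction of selection depend on covariates. HKV add the extensive margin, the characterization of regularity, and the point mass test. Ji, Lei, and Spector (2023) and Semenova, Khandamiryan, and Korobka (2026) develop robust and efficient inference for related bounds. To our knowledge, neither a detection boundary for point mass nor a minimax rate for a shrinking extensive margin is available.

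Indifferent units also make optimal policy values irregular (Luedtke and van der Laan, 2016; Whitehouse et al., 2025). Crump et al. (2008) test whether a conditional effect vanishes everywhere. Bonvini, Kennedy, and Keele (2023) estimate its level sets, and Li and Zhang (2026) study randomization inference for zero-effect regions. In our problem the zero set is the alternative, and its location and shape are unrestricted. The observation that smoothness restricts margin exponents goes back to Audibert and Tsybakov (2007). Proposition 3.1 is of that type.

Our lower bounds use priors with matching moments, following Lepski, Nemirovski, and Spokoiny (1999) and Cai and Low (2011). Our upper bounds borrow three ideas:

- localization by a pilot estimate, as in Han, Jiao, and Mukherjee (2020);
- Taylor expansions estimated on independent subsamples, as in Koltchinskii and Li (2023);
- band-limited functions for counting zeros, as in Jin (2008) and Carpentier and Verzelen (2019) for normal means.

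Wu and Yang (2019) exploit the finer resolution of polynomials near an endpoint, which also underlies our second threshold. To obtain exact logarithms, we truncate the Taylor expansion at a different degree on each spatial scale.

One intermediate step estimates $L^1$ norms faster than the rate of Han, Jiao, and Mukherjee (2020). There is no conflict, since their lower bound excludes Hölder classes.

## 3 Model and Smoothness

We observe $n$ independent copies of $W=(YS,S,D,X)$. Here $D$ is a binary treatment, $S=S(D)$ indicates selection, and $Y=Y(D)$ is the outcome. Write

$$
\begin{aligned}
m(x)&=P(D=1\mid X=x), & G_d(y,x)&=P(S=1,\,Y\le y\mid D=d,X=x),\\
s(d,x)&=P(S=1\mid D=d,X=x), & \Delta(x)&=s(1,x)-s(0,x).
\end{aligned}
$$

**Assumption 3.1 (Independence and Monotonicity).** *For $d=0,1$, $D$ is independent of $(Y(d),S(d))$ given $X$. Given $X=x$, either $S(1)\ge S(0)$ almost surely or $S(1)\le S(0)$ almost surely.*

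**Assumption 3.2 (Support and Overlap).** *Fix $c_0\in(0,1/4]$. The covariates take values in $[0,1]^k$ and have a density in $[c_0,1/c_0]$. The functions $m$ and $s$ take values in $[c_0,1-c_0]$. Potential outcomes have conditional support $[0,1]$, and the density of $Y$ given $S=1,D,X$ lies in $[c_0,1/c_0]$.*

For $\gamma>0$, let $r=\lceil\gamma\rceil-1$. For $f\in C^r$, let $[f]_\gamma$ be the largest $(\gamma-r)$-Hölder constant among the partial derivatives of order $r$.

**Assumption 3.3 (Smoothness).** *For a fixed $L>0$, $[G_d(y,\cdot)]_\gamma\le L$ for $d=0,1$ and all $y\in[0,1]$.*

Let $\mathcal P$ be the set of laws satisfying Assumptions 3.1–3.3. The propensity score and the covariate density are unknown and need not be smooth. Our tests do not use outcomes, so they need Assumption 3.3 only for $G_d(1,\cdot)=s(d,\cdot)$.

The indifference population is $\mathcal X^0=\{x:\Delta(x)=0\}$. Its share and the share of the extensive margin are

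$$
\pi_0(P)=P(\Delta(X)=0),\qquad \pi_{em}(P)=P(S(1)\ne S(0))=E|\Delta(X)|.
$$

Throughout, $c$ and $C$ denote positive constants that depend only on the constants of the model and of the null hypothesis. Procedures may use these constants and may be randomized. We set

$$
M_n=\Big(\frac{\log n}{n}\Big)^{\gamma/(2\gamma+k)},\qquad \rho_n=\frac{M_n}{\log n}.
$$

The next result explains both thresholds.

**Proposition 3.1 (Mass Near Zero).** *Let $P\in\mathcal P$.*

*(a) If $\pi_0(P)>0$, then $P(|\Delta(X)|\le\delta)\ge c\,\delta^{k/\gamma}$ for all $\delta\in(0,1]$.*

*(b) If $0<\pi_0(P)<1$, then $P(0<|\Delta(X)|\le\delta)\ge c_P\,\delta^{1/\gamma}$ for small $\delta$.*

*(c) If $\Delta$ takes both signs, then $P(0<|\Delta(X)|\le\delta)\ge c_P\,\delta^{1/\min\{\gamma,1\}}$ for small $\delta$.*

*Here $c_P>0$ may depend on $P$, whereas $c$ does not.*

## 4 Detection of Point Mass

### 4.1 Hypotheses

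Fix $\alpha>0$ and $C_0>0$. For $0\le t<1$, we test

$$
H_0:\ P(|\Delta(X)|\le\delta)\le C_0\delta^\alpha\ \text{ for all }\delta>0
\qquad\text{against}\qquad
H_1(t):\ \pi_0(P)>t. \tag{4.1}
$$

With $\alpha=1$, $H_0$ is the HKV null of no point mass combined with their near-margin condition. Imposing it for all $\delta$, instead of on a fixed neighborhood of zero, only changes $C_0$. Larger exponents matter because the rate conditions for their regular estimator call for $\alpha>2$.

The best achievable total error is

$$
\mathcal R_n(t)=\inf_{\Phi}\Big\{\sup_{P\in\mathcal P\cap H_0}E_P\Phi+\sup_{P\in\mathcal P\cap H_1(t)}E_P(1-\Phi)\Big\},
$$

where the infimum is over all tests. A value of one is what a coin flip achieves. The null is empty for $C_0\le1$, so lower bounds require $C_0$ to be large enough.

### 4.2 Generic First Stages

As a benchmark, drop Assumption 3.3 and give the test a function $\tilde\Delta$, such as a first stage trained on other data. Define $\mathcal R_n^{\lambda}(t)$ like $\mathcal R_n(t)$, but take the suprema over pairs $(P,\tilde\Delta)$ with $E|\tilde\Delta(X)-\Delta(X)|\le\lambda_n$. The HKV statistic $T_n(\kappa)$ is the sample fraction of observations with $|\tilde\Delta(X_i)|\le\kappa$.

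**Proposition 4.1 (Generic Detection Boundary).** *Let $C_0\ge2^\alpha$ and $t_n=\lambda_n^{\alpha/(1+\alpha)}$. Suppose that $t_n\to0$ and $nt_n\to\infty$. Then $\mathcal R_n^{\lambda}(t_n)\to1$ and $\mathcal R_n^{\lambda}(Ct_n)\to0$. The second limit is attained by $T_n(\kappa)$ with $\kappa=\lambda_n^{1/(1+\alpha)}$.*

### 4.3 Smooth Selection Probabilities

Define

$$
\delta_n=\begin{cases}M_n/\log n&\text{if }\alpha\min\{\gamma,1\}\le1,\\[2pt] M_n/\log^2n&\text{if }\alpha\min\{\gamma,1\}>1.\end{cases} \tag{4.2}
$$

**Theorem 4.1 (Detection Boundary).** *Suppose that Assumptions 3.1–3.3 hold. There is a constant $\bar C=\bar C(\alpha,\gamma,k,L)$ such that the following statements hold for $C_0\ge\bar C$.*

*(i) If $\alpha\gamma>k$, then $\mathcal R_n(0)\le Ce^{-cn}$.*

*(ii) If $\alpha\gamma=k$, then $\mathcal R_n(t_n)\to0$ when $t_nn^{\alpha/(2+\alpha)}\to\infty$, and $\mathcal R_n(t_n)\to1$ when $t_nn^{\alpha/(2+\alpha)}\to0$.*

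*(iii) If $\alpha\gamma<k$, then $\mathcal R_n(C\delta_n^\alpha)\to0$ and $\mathcal R_n(c\,\delta_n^\alpha)\to1$.*

*The upper bounds on $\mathcal R_n$ hold for every $C_0$.*

Part (i) requires no separation in $\pi_0$ at all. In parts (i) and (ii), the HKV statistic suffices once it is retuned and given a local polynomial first stage.

In part (iii), the optimal test resolves the distribution of $\Delta(X)$ at scale $\delta_n$. This is finer than the rate $n^{-\gamma/(2\gamma+k)}$ at which $\Delta$ itself can be estimated. When $\alpha\min\{\gamma,1\}>1$, Proposition 3.1(c) forces $\Delta$ to have one sign under the null. The null distribution then lies on one side of zero, and the test gains a second logarithm.

The lower bounds already hold in a randomized experiment with propensity $1/2$, uniform covariates, and a known outcome distribution.

**Remark 1 (Near-Margin Condition under the Alternative).** HKV state the condition $P(0<|\Delta(X)|\le\delta)\le C_0\delta^\alpha$, with $\alpha=1$, as a maintained assumption, although their proof uses it only under the null. If $\alpha\gamma\le1$, our least favorable alternatives satisfy it, so Theorem 4.1 is unchanged when it is added to $H_1(t)$. If $\alpha\gamma>1$, Proposition 3.1(b) shows that it excludes every law with $0<\pi_0<1$. This is why (4.1) omits it.

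## 5 Estimation at a Small Extensive Margin

HKV bound $E[Y(1)-Y(0)\mid S(1)\ne S(0)]$ by $\beta_L(em)$ and $\beta_U(em)$. Where $\Delta>0$, their conditional lower bound is the mean of the lowest fraction $\Delta/s(1,\cdot)$ of selected treated outcomes, minus one. Where $\Delta<0$, it is minus the mean of the highest fraction $|\Delta|/s(0,\cdot)$ of selected control outcomes. These values are averaged with weights $|\Delta|$.

Writing each trimmed mean as the integral of a survival function gives

$$
\beta_L(em)=-1+\frac1{\pi_{em}}\int_0^1H(y)\,dy, \tag{5.1}
$$

where

$$
H(y)=E\big[(\Delta(X)-G_1(y,X))_++(G_0(1-y,X)-s(1,X))_+\big].
$$

The upper bound is minus the lower bound for the outcome $1-Y$.

**Theorem 5.1 (Extensive Margin Rate).** *Suppose that Assumptions 3.1–3.3 hold, and let $B\in\{L,U\}$. There is a constant $\bar p>0$ such that, for every sequence $p_n\in[0,\bar p]$,*

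$$
\inf_{\hat\beta}\ \sup_{P\in\mathcal P:\ \pi_{em}(P)>p_n}E_P|\hat\beta-\beta_B(em)|\ \asymp\ \rho_n\max\{p_n,\rho_n\}^{-k/(\gamma+k)}.
$$

*One estimator attains this rate for all such sequences.*

For a margin bounded away from zero, the rate is $\rho_n$. With no lower bound on its size, the rate is

$$
\rho_n^{\gamma/(\gamma+k)}=n^{-\gamma^2/((2\gamma+k)(\gamma+k))}(\log n)^{-\gamma/(2\gamma+k)}.
$$

A vanishing denominator usually rules out uniform consistency. It does not do so here, because smoothness keeps the bounds within $C\pi_{em}^{\gamma/(\gamma+k)}$ of the trivial values $\pm1$. The hardest designs combine one concentrated group of compliers, which determines the numerator of (5.1), with diffuse compliers and defiers whose total share cannot be resolved.

## 6 Comparison to Heiler, Kaufmann, and Veliyev (2024)

The HKV critical value is a diverging multiple of $\kappa+\lambda_n/\kappa+\sqrt{\log n/n}$. It is therefore at least of order $\lambda_n^{1/2}$. Proposition 4.1 shows that no test relying only on the $L^1$ rate can uniformly detect shares of smaller order.

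Under smoothness, the best $L^1$ rate is $\lambda_n=n^{-\gamma/(2\gamma+k)}$ (Stone, 1982). With $\alpha=1$, the boundary in Theorem 4.1 is at most of order $\lambda_n$, the square of the generic boundary. Table 6.1 gives an example.

**Table 6.1: Detectable shares for $\alpha=1$ and $\gamma=2$**

| Dimension | Using only the $L^1$ rate | Using smoothness |
|---|---|---|
| $k=1$ | $n^{-1/5}$ | every positive share |
| $k=2$ | $n^{-1/6}$ | $n^{-1/3}$ |
| $k=4$ | $n^{-1/8}$ | $n^{-1/4}(\log n)^{-3/4}$ |

For the extensive margin, HKV estimate smooth outer bounds and raise weak identification as a concern when the margin is small. Theorem 5.1 quantifies that concern. Its lower bound applies to every estimator of the sharp bounds, and hence to every choice of smoothing function and smoothing parameter.

## 7 Concluding Remarks

Under Hölder smoothness, the detectability of the indifference population depends on how the margin exponent compares with $k/\gamma$ and with $1/\min\{\gamma,1\}$. The same tools give the cost of a small extensive margin. Our procedures use known smoothness constants and continuous covariates, and we have not optimized numerical constants. They show which rates are attainable. Adaptation to unknown smoothness and finite-sample calibration remain open.

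# Supplementary Appendix

## A Proofs

We write $\ell=\log n$, $M=M_n$, and $\rho=\rho_n$, and take $n$ large. Note that $nM^{2+k/\gamma}=\ell$. All remainder terms are uniform over the relevant laws.

### A.1 Proof of Proposition 3.1

Call $x_0$ a *flat zero* if $\Delta$ and all its derivatives of order at most $r$ vanish there. The gradient of a $C^1$ function vanishes almost everywhere on the function's zero set. Applying this repeatedly shows that almost every point of $\mathcal X^0$ is a flat zero. At a flat zero, Taylor's theorem gives $|\Delta(x)|\le C|x-x_0|^\gamma$. Since the covariate density is bounded below, (a) follows.

Next, let $F\subset[0,1]^k$ be closed with $0<\operatorname{vol}F<1$. We claim that, for small $s$,

$$
\operatorname{vol}\{x\in[0,1]^k:0<\operatorname{dist}(x,F)\le s\}\ge c_Fs .
$$

Choose balls $U$ and $U+v$ in the cube such that $\operatorname{vol}(U\cap F)>0$ and $\operatorname{dist}(U+v,F)>0$. The lines with direction $v$ that meet $U\cap F$ have positive $(k-1)$-dimensional measure; for $k=1$ there is one such line. On each line, pick $x\in U\cap F$ and take the last point of $F$ on the segment from $x$ to $x+v$. The following stretch of length $s$ lies in the displayed set. Fubini's theorem proves the claim.

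For (b), let $F$ be the set of flat zeros. For (c), let $F=\{\Delta\le0\}$ and use that $\Delta$ is Hölder continuous of order $\min\{\gamma,1\}$. ∎

### A.2 Auxiliary Results for the Lower Bounds

For $|f|\le1/2$, define $P_f$ as follows. Let $X$, $V$, $Y(0)$, and $Y(1)$ be uniform, let $D$ be Bernoulli$(1/2)$, and let all five be independent. Set

$$
S(d)=\mathbb 1\{V\le(1+(2d-1)f(X))/2\}.
$$

Then Assumptions 3.1 and 3.2 hold, $\Delta=f$, and $G_d(y,x)=y\,s(d,x)$. Hence $P_f\in\mathcal P$ whenever $[f]_\gamma\le L$. The density of $W$ relative to the case $f\equiv0$ is $1+Zf(X)$, where $Z=(2D-1)(2S-1)$.

Let $K=\lceil8\ell\rceil$.

**Lemma A.1 (Two Priors).** *There are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with the same first $4K$ moments such that:*

*(a) $\nu_0\{0\}=0$ and $\nu_1\{0\}\ge1/4$;*

*(b) every nonzero support point has absolute value at least $1/(4K)$;*

*(c) $\int\theta^2d\nu_i\le2/K^2$ for $i=0,1$, and $\int|\theta|\,d\nu_0-\int|\theta|\,d\nu_1\ge1/(36\pi K)$.*

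*Proof.* Let

$$
J(\omega)=\frac{\sin K\omega}{\sin\omega}=\sum_{j=0}^{K-1}e^{i(K-1-2j)\omega}.
$$

Over a period, $J^2$ has mean $K$ and $J^4$ has mean $\mu=(2K^3+K)/3$. The Jackson kernel $w=J^4/\mu$ has mean one, and $w(0)=w(\pi)\ge K$. Its Fourier coefficients are nonnegative and supported on even frequencies of size at most $4K-4$.

Put $\omega_j=j\pi/(8K)$ for $0\le j<16K$. Let $\nu_0$ place mass $w(\omega_j)/(8K)$ at $\sin\omega_j$ for each odd $j$. Define $\nu_1$ in the same way with even $j$.

On either grid, the average of a trigonometric polynomial of degree below $8K$ equals its mean. Applying this to $w\sin^l$ for $0\le l\le4K$ shows that both measures have mass one and share their first $4K$ moments. The second moment is the mean of $J^2\sin^2(K\omega)/\mu$, which is at most $K/\mu\le2/K^2$.

Only the even grid contains $0$ and $\pi$, which gives (a). The inequality $\sin(\pi/(8K))\ge1/(4K)$ gives (b).

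Finally, let $g=w|\sin|$, and write $\hat g$ for its Fourier coefficients. The difference in (c) equals $-2\sum_{l\text{ odd}}\hat g(8Kl)$. At an even frequency $s\ne0$, the coefficient of $|\sin|$ is $-2/(\pi(s^2-1))$. Hence every $\hat g(8Kl)$ in the sum is negative, and $-\hat g(8K)\ge2w(0)/(\pi(12K)^2)$. This gives the stated gap. ∎

**Lemma A.2 (Indistinguishable Mixtures).** *Let $f_\theta=f_0+\sum_{j=1}^N\theta_je_j$ with $N\le n$. Suppose that $|f_\theta|\le1/2$ for all $\theta\in[-1,1]^N$ and that $2n\int e_j^2\le\ell$ for all $j$. Draw the $\theta_j$ independently from one of two laws on $[-1,1]$ that share their first $K$ moments. The two resulting mixtures of $P_{f_\theta}^n$ are within $n^{-3}$ in total variation.*

*Proof.* Change the law of one coordinate $\theta_j$ at a time, and condition on the others. Let $f$ be the function obtained at $\theta_j=0$. Relative to $P_f$, one observation has likelihood ratio $1+\theta_jU$, where $U=Ze_j/(1+Zf)$. We have $E_fU=0$ and

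$$
\chi:=E_fU^2=\int \frac{e_j^2}{1-f^2}\le\frac{\ell}{n}.
$$

The sample likelihood ratios at $\theta_j$ and $\theta_j'$ therefore have inner product $(1+\theta_j\theta_j'\chi)^n$. Expanding this power, the squared $L^2(P_f^n)$ distance between the two mixed likelihood ratios is at most

$$
4\sum_{l>K}\binom nl\chi^l\le4\sum_{l>K}(e\ell/l)^l\le4e^{-K}\le4n^{-8}.
$$

Each of the $N$ changes thus costs at most $n^{-4}$ in total variation. ∎

### A.3 Auxiliary Results for the Upper Bounds

A *contrast* is a function $f=\mu_1-\mu_0$, where $\mu_d(x)=E[\zeta(W)\mid D=d,X=x]$, the function $\zeta$ is known, $|\zeta|\le1$, and $[\mu_d]_\gamma\le2L$. The functions $\pm\Delta$ are contrasts. So are both functions inside the positive parts in $H(y)$.

Reserve half of the sample for averages, denoted $E_n$. From the other half, form disjoint *blocks* with independent Poisson sizes whose means sum to at most $n/4$. The data run out with probability at most $e^{-cn}$. All final tests and estimators are bounded, so we may ignore this event. Within a block, observations in disjoint cubes form independent Poisson processes.

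**Lemma A.3 (Local Fits).** *Given a block of mean size $\nu$ and a dyadic side length $b$, there is an estimator $\hat f_{b,\nu}$ of a contrast $f$ with the following properties. On each dyadic cube $Q$ of side $b$, it uses only observations in $Q$. Moreover, $|\hat f_{b,\nu}|\le C$ and, for all $x$ and $t>0$,*

$$
|E\hat f_{b,\nu}(x)-f(x)|\le C\big(b^\gamma+e^{-c\nu b^k}\big),
$$

$$
P\Big(\sup_Q|\hat f_{b,\nu}-f|>Cb^\gamma+t\Big)\le Ce^{-c\nu b^kt^2}.
$$

*Proof.* Let $v(x)$ collect the monomials of degree at most $r$ in the rescaled coordinates of $Q$. Put

$$
\hat\Gamma_d=(\nu b^k)^{-1}\sum_{X_i\in Q,\,D_i=d}v(X_i)v(X_i)'.
$$

By Assumption 3.2, the eigenvalues of $E\hat\Gamma_d$ lie in $[c_1,1/c_1]$ for a known $c_1>0$. If the eigenvalues of both $\hat\Gamma_0$ and $\hat\Gamma_1$ lie in $[c_1/2,2/c_1]$, regress $\zeta$ on $v$ in each arm and take the difference of the fits. Otherwise return zero. By Bernstein's inequality for Poisson sums, the second event has probability at most $Ce^{-c\nu b^k}$.

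On the first event, each fit uses at most $C\nu b^k$ observations. Its weights have size at most $C/(\nu b^k)$ and reproduce polynomials of degree $r$. The fit is therefore bounded, and its bias given the design is at most $Cb^\gamma$. Hoeffding's inequality, applied to each coordinate of $\sum_i v(X_i)(\zeta_i-\mu_d(X_i))$, gives the tail bound. By boundedness only $t\le C$ matters, so that bound also absorbs the second event. ∎

For the next lemma, fix a dyadic $b\asymp M^{1/\gamma}$ and compute the *pilot* $\tilde f=\hat f_{b,n/8}$. By a union bound, there is a constant $A$ such that the event

$$
\mathcal G=\{\|\tilde f-f\|_\infty\le AM\}
$$

has probability at least $1-1/n$. Let $\mathcal E=\{x:|\tilde f(x)|\le AM\}$. Let $\tau=\epsilon\ell$ for a small constant $\epsilon>0$.

**Lemma A.4 (Multiscale Expansion).** *Let $\Psi$ be entire and real on the real line. Suppose that, for some $\sigma\in\{1/2,1\}$,*

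$$
|\Psi(u+z)|\le B(u)\exp\{\tau(|z|/M)^\sigma\}\qquad\text{for all }u\in\mathbb R,\ z\in\mathbb C. \tag{A.1}
$$

*Put $\bar B=\sup_{|u|\le3AM}B(u)$. There are a deterministic function $\bar f$ with $\|\bar f-f\|_\infty\le CM/\ell^2$ and a statistic $V$ such that, given any pilot in $\mathcal G$,*

$$
\Big|EV-\int_{\mathcal E}\Psi(\bar f)\,dP\Big|\le\eta_n\int_{\mathcal E}B(\bar f)\,dP,
\qquad
\operatorname{Var}V\le n^{C\epsilon}M^{k/\gamma}P(\mathcal E)\bar B^2 .
$$

*Here $\eta_n\ell^s\to0$ for every $s$, and $C$ does not depend on $\epsilon$.*

*Proof.* **Step 1: Increments.** Let $J=\lceil(2/\gamma)\log_2\ell\rceil$. On a block of mean size $n/\ell$, put $\hat f_j=\hat f_{2^{-j}b,\,n/\ell}$ for $0\le j\le J$. Define

$$
\hat g_0=\hat f_0-\tilde f,\qquad \hat g_j=\hat f_j-\hat f_{j-1}\quad(j\ge1),\qquad g_j=E\hat g_j .
$$

Then $\bar f:=\tilde f+\sum_jg_j=E\hat f_J$ is deterministic. Since $(n/\ell)(2^{-J}b)^k$ grows polynomially, Lemma A.3 gives a constant $A_1$ such that, at every $x$,

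$$
|g_j|\le A_1M2^{-j\gamma},\qquad (E\hat g_j^2)^{1/2}\le A_1M2^{jk/2},\qquad|\bar f-f|\le A_1M/\ell^2. \tag{A.2}
$$

In particular, $|\bar f|\le3AM$ on $\mathcal E$.

**Step 2: The statistic.** Fix $x$. Let $F(z)=\Psi(\tilde f+\sum_{j=0}^Jz_j)$ and $R_j=2A_1M2^{-j\gamma}$. Suppose that $z_i=g_i$ for $i<j$ and $|z_i|\le R_i$ for $i\ge j$. The argument of $\Psi$ is then within $CM2^{-j\gamma}$ of $\bar f$. By (A.1),

$$
|F(z)|\le B(\bar f)\exp(A_2\tau2^{-j\gamma/2}) \tag{A.3}
$$

for a constant $A_2$ that does not depend on $\epsilon$.

Let $K_j=\lceil3A_2\tau2^{-j\gamma/4}\rceil$. Compute copies $\hat g_j^{(1)},\dots,\hat g_j^{(K_j)}$ of each increment, using a separate block for every copy. For small $\epsilon$, this takes fewer than $\ell/8$ blocks. Define

$$
\hat\Psi(x)=\sum_{l_0=0}^{K_0}\cdots\sum_{l_J=0}^{K_J}\frac{\Psi^{(l_0+\dots+l_J)}(\tilde f(x))}{l_0!\cdots l_J!}\prod_{j=0}^J\prod_{s=1}^{l_j}\hat g_j^{(s)}(x),
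\qquad V=E_n[\mathbb 1_{\mathcal E}\hat\Psi].
$$

**Step 3: Bias.** Let $\mathcal T_j$ truncate the Taylor series in $z_j$ at degree $K_j$. By independence, $E\hat\Psi(x)=(\mathcal T_0\cdots\mathcal T_JF)(g_0,\dots,g_J)$.

Consider a holomorphic function of $z_j$ that is bounded by one on $|z_j|\le R_j$. Since $|g_j|\le R_j/2$, Cauchy's estimates bound its truncation at $g_j$ by $2$ and its remainder by $2^{-K_j}$. Now use

$$
I-\mathcal T_0\cdots\mathcal T_J=\sum_{j=0}^J(I-\mathcal T_j)\mathcal T_{j+1}\cdots\mathcal T_J .
$$

In term $j$, the variables with $i<j$ stay at $g_i$, so (A.3) applies. That term is at most

$$
2^J2^{-K_j}B(\bar f)\exp(A_2\tau2^{-j\gamma/2})\le2^{J-K_j/2}B(\bar f).
$$

We may therefore take $\eta_n=(J+1)2^{J-K_J/2}$. This decays as claimed, because $K_J\ge c\epsilon\sqrt\ell$ and $J=O(\log\ell)$.

**Step 4: Variance.** By Cauchy's estimates and (A.3) with $j=0$, the Taylor coefficient of $F$ at $(l_0,\dots,l_J)$ is at most $B(\bar f)e^{A_2\tau}\prod_jR_j^{-l_j}$. Minkowski's inequality, independence, and (A.2) give

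$$
(E\hat\Psi(x)^2)^{1/2}\le B(\bar f)\,e^{A_2\tau}\,2^{J+1}\,2^{(\gamma+k/2)\sum_jjK_j}\le B(\bar f)\,n^{C\epsilon},
$$

where we used $\sum_jjK_j\le C\tau+J^2$.

The integrals $\int_{Q\cap\mathcal E}\hat\Psi\,dP$ over the dyadic cubes $Q$ of side $b$ are independent. Their variances sum to at most

$$
n^{2C\epsilon}\bar B^2\sum_QP(Q\cap\mathcal E)^2\le Cn^{2C\epsilon}\bar B^2b^kP(\mathcal E).
$$

Averaging over the reserved sample adds at most $Cn^{2C\epsilon}\bar B^2P(\mathcal E)/n$, and $1/n\le b^k$. ∎

### A.4 Proof of Proposition 4.1

Let $\kappa=\lambda_n^{1/(1+\alpha)}$, so that $t_n=\kappa^\alpha=\lambda_n/\kappa$.

For the upper bound we follow HKV. By Markov's inequality, the binomial proportion $T_n(\kappa)$ has mean at most $(2^\alpha C_0+1)t_n$ under the null. Under the alternative, its mean is at least $\pi_0-t_n$. Since $nt_n\to\infty$, Chebyshev's inequality separates the two cases when $\pi_0>Ct_n$.

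For the lower bound, take a slab of volume $2t_n$. Let $\tilde\Delta$ be zero on the slab and $1/2$ elsewhere, and use $P_{\tilde\Delta}$ as the alternative. Under the null, split the slab into $n^3$ equal cells. Set $f=\pm\kappa/2$ on these cells with independent fair signs, and $f=1/2$ elsewhere. The $L^1$ error is $\lambda_n$, and $H_0$ holds if $C_0\ge2^{1+\alpha}$.

For any $C_0\ge2^\alpha$, use instead volume $vt_n$ and amplitude $\kappa/v$, where $v=2^{\alpha/(1+\alpha)}>1$. The $L^1$ error is again $\lambda_n$, and the volume equals $2^\alpha(\kappa/v)^\alpha$, so $H_0$ holds. The alternative has $\pi_0=vt_n>t_n$.

Given covariates with no two observations in the same cell, the null mixture and the alternative coincide. Their total variation distance is therefore at most $1/n$. ∎

### A.5 Proof of Theorem 4.1: Upper Bounds

Fix an integer $q>\alpha$. Integrating the margin condition shows that, under $H_0$,

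$$
E\min\{1,(h/|\Delta(X)|)^q\}\le Ch^\alpha\qquad\text{for all }h>0. \tag{A.4}
$$

In parts (i) and (ii), $T_n(\kappa)$ is computed on the reserved sample with first stage $\hat\Delta=\hat\Delta_{b,n/8}$.

**Part (i).** Since $k/\gamma<\alpha$, we can fix $\kappa\in(0,1)$ with $c(\kappa/2)^{k/\gamma}>C_0(2\kappa)^\alpha$, where $c$ is the constant in Proposition 3.1(a). For a small fixed $b$, Lemma A.3 gives $\|\hat\Delta-\Delta\|_\infty\le\kappa/2$ with probability at least $1-Ce^{-cn}$.

On this event, the conditional mean of $T_n(\kappa)$ is at most $C_0(2\kappa)^\alpha$ under $H_0$. It is at least $c(\kappa/2)^{k/\gamma}$ whenever $\pi_0>0$. Reject above the midpoint and apply Hoeffding's inequality.

**Part (ii).** Let $\lambda=n^{-1/(2+\alpha)}=n^{-\gamma/(2\gamma+k)}$ and $b\asymp\lambda^{1/\gamma}$. Lemma A.3 gives $E|\hat\Delta(x)-\Delta(x)|^q\le C\lambda^q$. Choose $\kappa$ with $\lambda=o(\kappa)$ and $\kappa^\alpha=o(t_n)$, and reject if $T_n(\kappa)>t_n/4$.

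Markov's inequality gives $P(|\hat\Delta(x)|\le\kappa)\le C\min\{1,(\kappa/|\Delta(x)|)^q\}$. Under $H_0$, (A.4) therefore yields $ET_n(\kappa)=o(t_n)$.

Under $H_1(t_n)$, the sample fraction in $\mathcal X^0$ exceeds $\pi_0/2$ with probability tending to one, because $nt_n\to\infty$. The fraction that lies in $\mathcal X^0$ and has $|\hat\Delta|>\kappa$ has mean at most $C\pi_0(\lambda/\kappa)^q=o(\pi_0)$. Both error probabilities vanish.

**Part (iii), Step 1: Two kernels.** Let $\operatorname{sinc}w=\sin(w)/w$. This function is entire and even, and $|\operatorname{sinc}w|\le e^{|\operatorname{Im}w|}$.

If $\alpha\min\{\gamma,1\}\le1$, take

$$
\Psi(u)=\operatorname{sinc}(u/h)^{2q},\qquad h=2qM/\tau .
$$

Then (A.1) holds with $\sigma=1$ and $B=1$.

Otherwise take the entire function

$$
\Psi(u)=\operatorname{sinc}\big(\sqrt{u/h}\big)^{2q},\qquad h=M(2q/\tau)^2 .
$$

With $u_-=\max\{-u,0\}$, we have $|\operatorname{Im}\sqrt{u+z}|^2\le u_-+|z|$. Hence (A.1) holds with $\sigma=1/2$ and $B(u)=\exp(2q\sqrt{u_-/h})$. For $u<0$ and $y=\sqrt{|u|/h}$,

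$$
\Psi(u)=(\sinh(y)/y)^{2q}\ge B(u)/(1+2y)^{2q}.
$$

In both cases, $h\asymp\delta_n$, $\Psi\ge0$ on $\mathbb R$, and $\bar B\le n^{C\epsilon}$. Moreover,

$$
B(u)\le C\ell^{2q}(1+\Psi(u))\qquad\text{for }|u|\le3AM. \tag{A.5}
$$

**Step 2: Separation.** Apply Lemma A.4 to $f=\Delta$, and condition on a pilot in $\mathcal G$. For small $\epsilon$, we have $|\bar f-\Delta|\le h$. Put $I=\int_{\mathcal E}\Psi(\bar f)\,dP$. Since $\mathcal X^0\subset\mathcal E$, every law in $\mathcal P$ satisfies

$$
I\ge\operatorname{sinc}(1)^{2q}\,\pi_0 .
$$

For the first kernel, $\Psi(\bar f)\le C\min\{1,(h/|\Delta|)^q\}$. The same bound holds for the second kernel if $\Delta\ge0$. In these cases, (A.4) gives $I\le C_1h^\alpha$ under $H_0$, for a known constant $C_1$.

**Step 3: The test.** Suppose that $P(\mathcal E)\le\ell M^\alpha$. By (A.5), the bias of $V$ is $o(h^\alpha+I)$. Its variance is at most $n^{C\epsilon}\ell M^{k/\gamma+\alpha}$. Because $k/\gamma>\alpha$, this is $o(h^{2\alpha})$ for small $\epsilon$. Thus

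$$
V=(1+o(1))I+o_P(h^\alpha). \tag{A.6}
$$

Reject if $E_n\mathbb 1_{\mathcal E}>\ell M^\alpha/2$ or $V>2C_1h^\alpha$.

Under $H_0$, we have $P(\mathcal E)\le C_0(2AM)^\alpha$. The first criterion is therefore met with probability $O(1/\ell)$. In the cases covered by Step 2, (A.6) shows that the second is met with vanishing probability.

Under $H_1(C\delta_n^\alpha)$ with $C$ large, there are two possibilities. If $P(\mathcal E)>\ell M^\alpha$, the first criterion is met with probability tending to one, since $nM^\alpha\to\infty$. Otherwise (A.6) shows the same for the second criterion.

This proves the claim when $\alpha\min\{\gamma,1\}\le1$. In the remaining case, run the test for both $f=\Delta$ and $f=-\Delta$, and reject only if both reject. By Proposition 3.1(c), one of the two functions is nonnegative under $H_0$, so the size vanishes. The power argument applies to both. ∎

### A.6 Proof of Theorem 4.1: Lower Bounds

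Let $x_0$ be the center of the cube, and put $W_R(x)=(|x-x_0|-R)_+^\gamma$. By scaling, $[W_R]_\gamma$ over $\mathbb R^k$ does not depend on $R>0$. It is finite: near the sphere, $W_1$ is $t_+^\gamma$ composed with a smooth function, and far away its derivatives of order $j$ are $O(|x-x_0|^{\gamma-j})$.

We use three radial functions:

- $\varphi_1(u)=(1-|u|^2)_+^\gamma$.
- $\varphi_2$ is smooth with values in $[0,1]$. It equals one on $|u|\le2$ and zero on $|u|\ge3$.
- $\psi$ is nondecreasing in $|u|$ and smooth on $|u|>1$. It equals $2(|u|-1)_+^\gamma$ on $|u|\le2$ and $3$ on $|u|\ge3$.

All three have finite seminorm. The rescaling $g\mapsto b^\gamma g(\cdot/b)$ preserves the seminorm, and a sum of functions with disjoint supports has at most twice the largest seminorm. Every function constructed below therefore satisfies $[f]_\gamma\le L$ and $|f|\le1/2$ if $a>0$ is a small constant.

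**Part (ii).** Choose $R=o(n^{-1/(2\gamma+k)})$ such that a ball of radius $R$ has volume above $t_n$. Put

$$
f_1=aW_R,\qquad f_0=f_1+aR^\gamma\varphi_2((\cdot-x_0)/R).
$$

Then $P_{f_1}$ satisfies $H_1(t_n)$.

We have $f_0\ge aR^\gamma$ everywhere. So $\{f_0\le\delta\}$ is either empty or contained in a ball of radius $2(\delta/a)^{1/\gamma}$. Since $k/\gamma=\alpha$, $P_{f_0}$ satisfies $H_0$ for large $C_0$.

The chi-square divergence for one observation is at most $CR^{2\gamma+k}=o(1/n)$. The total variation distance between the two samples therefore vanishes. If $\alpha\gamma=k=1$, then $\operatorname{vol}\{0<f_1\le\delta\}\le2(\delta/a)^\alpha$, as Remark 1 requires.

**Part (iii), Step 1: Construction.** Let $b=M^{1/\gamma}$ and $R=\delta_n^{\alpha/k}$. Since $\alpha\gamma<k$, the ratio $R/b$ grows polynomially. Pack $N\asymp(R/b)^k$ disjoint balls of radius $3b$, with centers $x_j$, into the ball of radius $R$ around $x_0$. With $u_j=(x-x_j)/b$, set

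$$
f_\theta(x)=aW_R(x)+aM\Big[3+\sum_{j=1}^N\big\{\psi(u_j)-3+\theta_j\varphi(u_j)\big\}\Big].
$$

Inside small ball $j$, $f_\theta=aM(\psi+\theta_j\varphi)(u_j)$. Outside the small balls, $f_\theta=aW_R+3aM$.

We choose $\varphi$ and the priors according to the first case that applies.

| Case | Condition | $\varphi$ | Null and alternative priors | $z_0$ |
|---|---|---|---|---|
| A | $\alpha\gamma\le1$ | $\varphi_1$ | $\nu_0,\ \nu_1$ | $(4K)^{-1}$ |
| B | $\alpha\le1$ | $\varphi_2$ | $\nu_0,\ \nu_1$ | $(4K)^{-1}$ |
| C | otherwise | $\varphi_2$ | their images under $\theta\mapsto\theta^2$ | $(4K)^{-2}$ |

In each case, $Mz_0\asymp\delta_n$, and nonzero support points have absolute value at least $z_0$. Since $nM^2b^k=\ell$, Lemma A.2 applies for small $a$.

**Step 2: One ball.** We claim that, for any nonzero support point $\theta$ and $0<z\le z_0/2$,

$$
\operatorname{vol}\{|u|\le3:|\psi(u)+\theta\varphi(u)|\le z\}\le C(z/z_0)^\alpha. \tag{A.7}
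$$

In case A, $|\psi+\theta\varphi|\ge cz_0\big||u|-1\big|^\gamma$. The volume is at most $C(z/z_0)^{1/\gamma}$, and $1/\gamma\ge\alpha$.

In cases B and C, $\psi+\theta\varphi\ge1$ on $|u|\ge2$, while $\psi+\theta\varphi=\psi+\theta$ on $|u|\le2$. The set is thus empty for $\theta>0$, which settles case C.

For $\theta<0$ in case B, the set is a shell of width

$$
\Big(\frac{|\theta|+z}2\Big)^{1/\gamma}-\Big(\frac{|\theta|-z}2\Big)^{1/\gamma}\le C\frac z{|\theta|}\le C\Big(\frac z{z_0}\Big)^\alpha .
$$

This proves (A.7).

**Step 3: The null.** Under the null prior, every $\theta_j$ is nonzero. For $\delta\le aMz_0/2$, only the small balls contribute, and (A.7) gives

$$
\operatorname{vol}\{|f_\theta|\le\delta\}\le CNb^k(\delta/\delta_n)^\alpha\le C\delta^\alpha .
$$

For $aMz_0/2<\delta\le1$, the set lies in a ball of radius $R+(\delta/a)^{1/\gamma}$. Its volume is at most $C(\delta_n^\alpha+\delta^{k/\gamma})\le C\delta^\alpha$. The case $\delta>1$ is trivial. Hence every draw satisfies $H_0$ once $C_0\ge\bar C$.

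In case A, the bound (A.7) also holds for the set $\{0<\psi\le z\}$. The same calculation then shows that every draw from the alternative prior satisfies the condition in Remark 1.

**Step 4: The alternative.** By Lemma A.1(a), at least $N/8$ coefficients vanish with probability tending to one. Each of them makes $f_\theta$ zero on a ball of radius $b$. Thus $\pi_0>c\,\delta_n^\alpha$ with probability tending to one. The two mixtures are within $n^{-3}$ in total variation, so $\mathcal R_n(c\,\delta_n^\alpha)\to1$. ∎

### A.7 Proof of Theorem 5.1

Write $p=\pi_{em}$ and $\xi=\gamma/(\gamma+k)$. It suffices to treat $\beta=\beta_L(em)$. Replacing $Y$ by $1-Y$ at most doubles $L$, and $\beta_U(em)=-\beta_L(em)$ under every $P_f$.

**Step 1: Positive parts.** We first estimate $Ef(X)_+$, for any contrast $f$, with mean absolute error at most $C\rho$. Let $\Omega=\tau/(2M)$ and

$$
\Psi(u)=\frac u2+\frac1\pi\int_0^\Omega\frac{1-\cos(vu)}{v^2}\,dv .
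$$

With $\Omega=\infty$ this would equal $u_+$. Hence $|\Psi(u)-u_+|\le2/(\pi\Omega)\le C\rho$ on $\mathbb R$.

We have $|1-\cos w|\le|w|^2e^{|\operatorname{Im}w|}/2$ and $|u+z|\le(|u|+M)e^{|z|/M}$. For $\tau\ge4$, these give (A.1) with $\sigma=1$ and $B(u)=\Omega(|u|+M)^2$. Thus $\bar B\le CM\ell$.

In the notation of Lemma A.4 and its proof, use the estimator

$$
V+E_n\big[\mathbb 1\{\tilde f>AM\}\hat f_J\big],
$$

truncated to $[0,2]$. On $\mathcal G$, the pilot has the correct sign outside $\mathcal E$. The bias before truncation is therefore at most $C(\rho+\eta_nM\ell+M/\ell^2)\le C\rho$.

The variance of $V$ is at most $n^{C\epsilon}M^{k/\gamma+2}\ell^2$. By independence across cubes, the second term has variance at most $C(M^{k/\gamma+2}2^{Jk}+1/n)$. Both are $o(\rho^2)$ for small $\epsilon$. The complement of $\mathcal G$ contributes $O(1/n)$.

We thus obtain nonnegative estimators with

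$$
E|\hat p-p|\le C\rho,\qquad\sup_yE|\hat H(y)-H(y)|\le C\rho. \tag{A.8}
$$

**Step 2: Support of $H$.** On any subcube of side $s\le1$, $\Delta$ is within $Cs^\gamma$ of a polynomial of degree $r$. Equivalence of norms for such polynomials gives $\|\Delta\|_\infty\le C(s^\gamma+s^{-k}p)$. Taking $s=p^{1/(\gamma+k)}$ yields $\|\Delta\|_\infty\le Cp^\xi$.

Both $G_1(y,x)$ and $s(0,x)-G_0(1-y,x)$ are at least $c_0^2y$. Hence $0\le H\le p$. Moreover, $H(y)=0$ for $y>\bar y(p)$, where $\bar y(p)=\min\{1,C_2p^\xi\}$ and $C_2$ is known.

**Step 3: Upper bound.** Let $\check p=\max\{\hat p,\rho\}$ and

$$
\hat\beta=-1+\int_0^{\bar y(2\check p)}\min\{1,\hat H(y)/\check p\}\,dy .
$$

We always have $|\hat\beta-\beta|\le C(\check p^{\,\xi}+p^\xi)$. If $p\le\rho$, then (A.8) and Jensen's inequality bound the risk by $C\rho^\xi$.

Now let $p>\rho$, so that $|\check p-p|\le|\hat p-p|$. On the event $|\check p-p|>p/2$,

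$$
|\hat\beta-\beta|\le C|\check p-p|^\xi\le Cp^{\xi-1}|\check p-p| .
$$

On its complement, $p\le2\check p\le3p$, and

$$
|\hat\beta-\beta|\le\frac2p\int_0^{\bar y(3p)}\big(|\hat H(y)-H(y)|+|\check p-p|\big)\,dy .
$$

By (A.8), the risk is at most $C\rho\,p^{\xi-1}$. Since $\xi-1=-k/(\gamma+k)$, the upper bound follows.

**Step 4: Lower bound.** Let $p_*=\max\{p_n,\rho\}$ and $x_*=(1/4,\dots,1/4)$. Put $f_0=aw^\gamma\varphi_2((\cdot-x_*)/w)$, with $w$ chosen so that $\int f_0=2p_*$. Then $w\asymp p_*^{1/(\gamma+k)}$, and $f_0$ is supported in $[0,1/2]^k$ if $\bar p$ is small.

With $b=M^{1/\gamma}$, pack $N\asymp b^{-k}$ disjoint balls of radius $3b$, with centers $x_j$, into $[1/2,1]^k$. Set

$$
f_\theta=f_0+aM\sum_{j=1}^N\theta_j\varphi_2((\cdot-x_j)/b).
$$

For small $a$, every $P_{f_\theta}$ belongs to $\mathcal P$ and has $\pi_{em}\ge2p_*>p_n$. Lemma A.2 applies to the priors $\nu_0$ and $\nu_1$.

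Under $P_f$, formula (5.1) becomes

$$
\beta+1=\frac{\int f^2/(1+|f|)}{\int|f|}.
$$

For $f=f_\theta$, the numerator is $N_0+O(M^2)$, where $N_0=\int f_0^2/(1+f_0)\asymp p_*^{1+\xi}$.

By Lemma A.1(c) and Chebyshev's inequality, the denominator under $\nu_i$ is $2p_*+v_i+o_P(\rho)$. The numbers $v_i$ satisfy $0\le v_i\le C\rho$ and $v_0-v_1\ge c\rho$. Also $M^2/p_*=o(\rho\,p_*^{\xi-1})$, because $\rho\ell^2p_*^{-\xi}\le\rho^{1-\xi}\ell^2\to0$. Hence, under $\nu_i$,

$$
\beta+1=\frac{N_0}{2p_*+v_i}+o_P(\rho\,p_*^{\xi-1}).
$$

The two centers differ by at least $c\rho\,p_*^{\xi-1}$, while the mixtures are within $n^{-3}$ in total variation. Under one of the mixtures, any estimator therefore errs by at least a third of this distance with probability at least $1/2-o(1)$. This proves the lower bound. ∎
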